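\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,float}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Learning to Price Against a Strategic Moving Target}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller posts prices to a buyer whose value changes by at most $\eps$ per round, and sees only whether she buys. Paes Leme, Sivan, Teng and Worah found the optimal rates of revenue loss for a truthful buyer. We find them for a strategic buyer who discounts the future over a horizon of $\tau$ rounds. Let $\rho=\eps\tau$ for adversarial values and $\rho=\eps\sqrt\tau$ for stochastic values. Up to a threshold in $\tau$, the truthful rates survive within a logarithmic factor. Beyond it, the optimal loss per round is asymptotic to $\rho\ln(1/\rho)$ and to $\rho\ln(1/\rho)/\sqrt2$, respectively, as $\rho\to0$. These two lower bounds hold for every dynamic mechanism that the buyer is free to leave, even if it solicits bids and knows the law of her values. One posted-price algorithm attains both without knowing $\eps$, $\tau$ or the type of environment. If only the average change is bounded by $\eps$, the optimal loss rises to $\Theta(\sqrt{\eps\tau})$.
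\end{abstract}

\section{Introduction}

We study a seller who offers an item to the same buyer in every round and learns about her value only from her decisions to buy. Two features make the problem hard. (i) The value moves, so the seller should act on what he learns before it goes stale. (ii) The buyer is strategic, so the sooner he acts, the more she gains by misleading him.

Each feature is well understood by itself. Paes Leme, Sivan, Teng and Worah \cite{PSTW} considered a truthful buyer whose value changes by at most $\eps$ per round. Compared with collecting her full value, the optimal loss per round is $\tilde\Theta(\eps^{1/2})$ for adversarial changes and $\tilde\Theta(\eps^{2/3})$ for stochastic ones. Amin, Rostamizadeh and Syed \cite{ARS} considered a strategic buyer who discounts the future. If her value is fixed, the loss per round tends to zero, because the seller has to pay for her private information only once.

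Our goal is to find the optimal loss when both features are present. New private information now arrives forever, and the seller must keep paying for it. We determine how much he pays, including the leading constant when the buyer is patient enough for incentives to dominate. In that regime, no mechanism has an asymptotically better worst-case loss than posted prices.

\paragraph{Motivation}
Both \cite{PSTW} and \cite{ARS} are motivated by advertising auctions with a single bidder, where the reserve acts as a posted price. The first explains binary feedback by the bidder's wish to conceal her value. A bidder with that wish can also decline an affordable impression in order to lower later reserves. Algorithms that track a moving value invite this, since they are built to follow any apparent fall. It is therefore natural to ask which guarantees remain once the buyer responds to the algorithm, and whether a richer mechanism would protect the seller better.

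The model is in Section~\ref{sec:setting}, and Section~\ref{sec:results} gives an overview of the results and proofs.

\paragraph{Related Work}
The regret of online posted pricing was studied by Kleinberg and Leighton \cite{KL}. Feng and Rezaeimoghadam \cite{FR} recently extended the moving-target model to a known total variation budget and to contexts, with truthful buyers. Work on strategic buyers mostly treats fixed or i.i.d.\ values \cite{ARS,MM,Drutsa,Zuo}, or else compares with a fixed price \cite{LHW}. A main tool there is to delay the use of feedback, which Haghtalab, Lykouris, Nietert and Wei \cite{HLNW} turn into a general reduction. Our algorithm for adversarial values uses delay. All of our algorithms use the idea from \cite{ARS} of repeating a test price to make lying expensive. The lower bound of \cite{ARS} is $\Omega(\tau)$ on the \emph{total} loss, so it says nothing about the long-run average.

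Dynamic mechanism design studies strategic buyers whose values evolve by a known law \cite{Battaglini,KLN,PST}, and Chawla, Devanur, Karlin and Sivan \cite{CDKS} give simple constant-factor pricing schemes for values that evolve with use. Closest to our lower bounds is the work of Krasikov, Lamba and Mettral \cite{KLM}. They show that distortions are permanent when the principal is more patient than an agent with Markovian types and limited commitment. With highly persistent types, local incentive constraints no longer suffice to find the optimal mechanism \cite{BL,KLM}, and a slowly moving value is of this kind. We use a non-local deviation. One of its ingredients, reporting a fictitious path with the correct law, is familiar from dynamic sender--receiver games \cite{RSV}. We know of no earlier tight rates for a buyer who is both strategic and slowly moving.

\section{Setting}\label{sec:setting}

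\paragraph{General setting.}
There are $T$ rounds. The buyer privately observes signals $\omega_1,\omega_2,\dots$, which include her own coins and generate a filtration $(\F_t)$. Her value $v_t\in[0,1]$ is $\F_t$-measurable. She knows the law of the signals, and play does not affect them. The seller commits to an algorithm. In round $t$ it posts a price $p_t\in[0,1]$, and the buyer chooses $\sigma_t\in\{0,1\}$ and pays $\pi_t=\sigma_tp_t$.

The seller's coins for a round are tossed in public at its start. This loses no generality, since a seller with hidden coins can instead draw each observable move from its conditional law given the observable past. We write $\E_t$ for expectation given the signals and coins through round $t$.

\paragraph{Strategic buyer.}
The buyer has \emph{patience} $\tau\ge1$ and discount factor $\gamma=e^{-1/\tau}$. Note that $\sum_{j\ge1}\gamma^j=(1-\gamma)\sum_{j\ge1}j\gamma^j\le\tau$. Her strategy is \emph{$\xi$-optimal} if, for every $t$, any change of strategy from round $t$ on increases
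\[
\E_t\sum_{s\ge t}\gamma^{s-t}(\sigma_sv_s-\pi_s)
\]
by at most $\xi$, almost surely. A \emph{best response} is a $0$-optimal strategy. She is \emph{truthful} in round $t$ if $\sigma_t=\one\{v_t\ge p_t\}$.

\paragraph{Loss metric.}
As in \cite{PSTW,ARS}, the seller does not discount. His \emph{loss} against the first-best benchmark is
\[
\ell=\frac1T\,\E\sum_{t=1}^T(v_t-\pi_t).
\]

\paragraph{General mechanisms.}
Our main lower bounds allow the seller much more. In a \emph{mechanism}, the buyer sends an arbitrary message in each round. The allocation $\sigma_t\in[0,1]$ and the payment $\pi_t\in\mathbb R$ are bounded functions of the messages and coins so far. We require only that she can walk away: there is always a message that gives $\sigma_t=\pi_t=0$. Bids, lotteries, subscriptions, deposits, refunds and threats of exclusion are all allowed.

\section{Our Results and Techniques}\label{sec:results}

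We consider three environments.
\begin{enumerate}
\item \emph{Adversarial, with rate $\eps$.} We have $|v_{t+1}-v_t|\le\eps$ for all $t$.
\item \emph{Stochastic, with rate $\eps$.} In addition, Azuma's inequality holds in its maximal form: for all $t,n\ge1$ and $x>0$,
\begin{equation}\label{eq:azuma}
\Pr\Big[\max_{0\le j\le n}|v_{t+j}-v_t|\ge x\ \Big|\ \F_t\Big]\le2e^{-x^2/(2n\eps^2)}.
\end{equation}
\item \emph{Dynamic, with average rate $\bar\eps$.} We assume only that $\E\sum_{t<T}|v_{t+1}-v_t|\le\bar\eps T$.
\end{enumerate}
The stochastic environment contains the martingales with steps at most $\eps$ and their $1$-Lipschitz images in $[0,1]$, such as reflected random walks. Processes obeying Azuma's inequality are also admitted in \cite{PSTW}. Long-run lower bounds need this wider class, because a bounded martingale converges.

An algorithm \emph{guarantees} loss $B$ in an environment if $\ell\le B+o(1)$ for every process in it and every $\eps$-optimal strategy ($\bar\eps$-optimal in the dynamic case). A process \emph{forces} loss $B$ on a class of mechanisms if $\ell\ge B-o(1)$ for every mechanism in the class and every best response. The mechanism may be tailored to the process. The $o(1)$ terms are for $T\to\infty$ with the rate and $\tau$ fixed, uniformly in everything else. The symbols $O$ and $\Omega$ hide absolute constants.

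\paragraph{Our results}
Each environment has a scale $\rho$, given in the table. We assume throughout that $\rho$ is below a small absolute constant, and write $L=\ln(1/\rho)$. The table shows the optimal loss of posted prices. The sign $\sim$ means that the ratio tends to $1$ as $\rho\to0$.

\begin{center}
\begin{tabular}{lllll}
\toprule
Environment & $\rho$ & Patience & Optimal loss & Theorem\\
\midrule
Adversarial & $\eps\tau$ & any & $\Theta(\eps^{1/2}+\rho L)$ & \ref{thm:adv}\\
 & & $\tau\ge\eps^{-1/2}$ & $\sim\rho L$ \quad $(*)$ & \ref{thm:adv}\\[3pt]
Stochastic & $\eps\sqrt\tau$ & $\tau<\eps^{-2/3}$ & $\tilde\Theta(\eps^{2/3})$ & \ref{thm:sto}\\
 & & $\tau\ge\eps^{-2/3}$ & $\sim\rho L/\sqrt2$ \quad $(*)$ & \ref{thm:sto}\\[3pt]
Dynamic & $\sqrt{\bar\eps\tau}$ & any & $\Theta(\rho)$ \quad $(*)$ & \ref{thm:dyn}\\
\bottomrule
\end{tabular}
\end{center}

The entries marked $(*)$ are also the optimal loss over \emph{all} mechanisms. A single algorithm attains every entry without knowing the environment, the rate or the patience (Theorem~\ref{thm:unknown}).

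Thus, with a fixed rate, an impatient buyer costs about as much as a truthful one, and against a patient buyer binary feedback costs nothing to first order. The results also separate fixed from dynamic rates. With a truthful buyer, both give loss $\tilde\Theta(\eps^{1/2})$ when $\bar\eps=\eps$ \cite{PSTW,FR}. With patience $\tau=\eps^{-1/2}$, a fixed rate still gives $\tilde\Theta(\eps^{1/2})$, but a dynamic rate gives $\Theta(\eps^{1/4})$.

\paragraph{Our techniques}
\emph{Step 1: audited tests.} The seller repeats a test price and afterwards picks one of the answers at random. His estimate then takes a small step up or down. Since the estimate moves slowly, a lie has little effect on later \emph{test} prices, so these need no delay. For adversarial values it is enough to delay the \emph{selling} prices.

\emph{Step 2: rebates in place of delay.} For a random walk, a delay of $\tau L$ rounds calls for a margin of about $\sqrt2\rho L$, which is twice the optimum. We instead react at once. A rise in the estimate earns a rebate and a fall incurs a surcharge, sized so that the discounted sum of selling prices does not depend on the answers. (Bank account mechanisms \cite{MPTZ} neutralize the effect of reports in a similar spirit, for independent values.) The buyer can still collect rebates and refuse the higher prices later. We choose the margin so that this option is worth little.

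\emph{Step 3: imitate a twin, then leave.} The same option is present in every mechanism. The buyer simulates an independent copy of her future and behaves as that twin would. If the item is nearly always sold, this costs her almost nothing. She leaves if her own value falls far enough below the twin's. To deter her, the seller must either withhold items or leave her a large continuation utility, and both count toward his loss.

\paragraph{Comment on the rates and their scope.}
An informal calculation explains the starred entries. If the value first falls by $\Delta$ after $S$ rounds, a margin of $\Delta$ should cost about $\Delta+\E\gamma^S$. In the three environments $\E\gamma^S$ can be about $e^{-\Delta/\rho}$, $e^{-\sqrt2\Delta/\rho}$ and $\rho^2/\Delta$. Minimizing over $\Delta$ gives the three rates.

Three limitations should be noted. Unlike \cite{PSTW}, we do not let values react to prices. As in \cite{PSTW}, the $\eps^{2/3}$ entry is tight only up to a logarithmic factor. Finally, we give no convergence rate in $T$ when the parameters are unknown.

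\section{Warmup: Audits and Twins}\label{sec:tools}

\paragraph{Audits.}
An \emph{audited algorithm} fixes disjoint intervals of $w$ rounds, called \emph{tests}. When a test ends, the seller draws one of its rounds uniformly. The buyer's decision in that round is the \emph{outcome} of the test. Each price is a fixed function of the time and of the outcomes of completed tests. For a round $s$ in a test, let
\[
\Gamma_s=\max_{p,\tilde p}\ \sum_{t>s}\gamma^{t-s}\big[(v_t-p_t)_+-(v_t-\tilde p_t)_+\big].
\]
Here $p$ and $\tilde p$ range over the price sequences generated by all lists of outcomes that extend the actual outcomes of the earlier tests.

\begin{lemma}\label{lem:audit}
Against an audited algorithm, a $\xi$-optimal buyer is almost surely truthful in a test round $s$ if $|v_s-p_s|>\xi+\E_s\Gamma_s/w$, and in any other round $s$ if $|v_s-p_s|>\xi$.
\end{lemma}

\begin{proof}
Suppose she is untruthful in round $s$. Let her correct that decision, which gains $|v_s-p_s|$, and then make the decisions she would have made without the correction. Outside a test no price changes, which proves the second claim.

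In a test, prices change only if round $s$ is drawn. In that case let her be truthful from the end of the test on. She then earns $(v_t-\tilde p_t)_+$ at the new prices, where before she earned at most $(v_t-p_t)_+$, so she loses at most $\Gamma_s$. The draw is independent of the signals and of earlier coins. Her net expected gain is therefore at least $|v_s-p_s|-\E_s\Gamma_s/w$, and this cannot exceed $\xi$.
\end{proof}

Our fixed-rate algorithms share the following tracker, an audited form of the classical up-and-down method \cite{DM}. Its parameters satisfy $m\ge\tau$, $w<m$ and $b\le a$.

\begin{algorithm}[H]
\caption{Tracker with block length $m$, test length $w$, and steps $a$ (down) and $b$ (up)}
\label{alg:tracker}
\begin{algorithmic}
\STATE Set the level $z_1\leftarrow0$
\FOR{each block $i=1,2,\dots$ of $m$ rounds, starting at round $t_i$}
\STATE Run a test at price $z_i$ in the first $w$ rounds
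\STATE Set $z_{i+1}\leftarrow\min(1,z_i+b)$ if the outcome is a sale, and $z_{i+1}\leftarrow\max(0,z_i-a)$ otherwise
\STATE Post a selling price, specified later, in the other $m-w$ rounds
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $s$ lie in test $i$. Two lists of outcomes give levels that differ by at most $2aj$ in block $i+j$, and that block starts more than $(j-1)m$ rounds after $s$. Since $\gamma^m\le1/e$ and $\sum_{j\ge1}je^{-(j-1)}<3$,
\begin{equation}\label{eq:tests}
\text{the test rounds of the tracker contribute at most $6aw$ to }\Gamma_s.
\end{equation}

\paragraph{Twins.}
For the rest of this section, fix a mechanism and a best response, and assume that $v_t\in[\frac12,1]$ for all $t\ge1$. Put $\sigma_t=\pi_t=0$ for $t>T$. Define the buyer's discounted forecast and her continuation utility by
\[
\bar v_t=(1-\gamma)\,\E_t\sum_{j\ge0}\gamma^jv_{t+j},\qquad
u_t=(1-\gamma)\,\E_t\sum_{j\ge0}\gamma^j(\sigma_{t+j}v_{t+j}-\pi_{t+j}).
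\]
She can walk away, so $u_t\ge0$. Write $\avg{X_t}=\frac1T\sum_{t=1}^T\E X_t$. Summing the identity $(1-\gamma)\E(\sigma_tv_t-\pi_t)=\E u_t-\gamma\E u_{t+1}$ gives $\avg{\sigma_tv_t-\pi_t}\ge\avg{u_t}$. Hence $\ell\ge\avg{(1-\sigma_t)v_t}+\avg{u_t}$, and for every $j\ge0$,
\begin{equation}\label{eq:account}
\avg{u_{t+j}}\le\ell,\qquad\avg{1-\sigma_{t+j}}\le2\ell+j/T.
\end{equation}

The \emph{twin born at $t$} has signals $\omega'$ that equal $\omega$ through round $t$. Afterwards they are drawn independently from the same conditional law given $\F_t$. The twin uses the same strategy against the same seller's coins, and primes denote her quantities. Her play has the same law as the buyer's. Given $\F_t$, it is independent of the buyer's later signals.

The buyer can simulate the twin as time passes, using fresh coins. By averaging over those coins, a best response is also optimal among strategies that use them. By conditional independence, $\bar v_s,u_s,\bar v'_s,u'_s$ do not change if we condition on both histories through a round $s\ge t$. If the buyer sends the twin's messages in all rounds through $s$, her utility in round $s$ is
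\begin{equation}\label{eq:split}
\sigma'_sv_s-\pi'_s=(\sigma'_sv'_s-\pi'_s)+(v_s-v'_s)-(1-\sigma'_s)(v_s-v'_s).
\end{equation}

The next lemma says that even a small chance of a fall by $\Delta$ forces a loss close to $\Delta$.

\begin{lemma}[Walk-away inequality]\label{lem:walk}
Let $k\ge1$ be an integer and $q,\Delta,H,\eta\ge0$. Suppose that for each $t$ there are an event $C_t\in\F_t$ and a bounded $\F_t$-measurable $y_t$ such that
\begin{enumerate}
\item[(i)] $\Pr[\bar v_{t+k}\le y_t\mid\F_t]\ge q$ on $C_t$;
\item[(ii)] $\E[\one_{C_t}(\bar v_{t+k}-y_t)]\ge\Delta$;
\item[(iii)] $(1-\gamma)\sum_{j\ge0}\gamma^j\Pr[v_{t+j}-v'_{t+j}>H]\le\eta$ for the twin born at $t$.
\end{enumerate}
Then every mechanism satisfies $\gamma^kq\,(\Delta-\ell)\le2H\ell+\eta+o(1)$.
\end{lemma}

\begin{proof}
Let $X=\bar v'_{t+k}-\bar v_{t+k}-u'_{t+k}$ and $Q=\{X>0\}$. Consider the following deviation. From round $t$ on, the buyer sends the twin's messages. If $Q$ occurs, she walks away in round $t+k$ and never returns.

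Multiply \eqref{eq:split} by $(1-\gamma)\gamma^{s-t}$, sum over the rounds $s\ge t$ before she leaves, and take expectations. The first term gives $\E u_t-\gamma^k\E[\one_Qu'_{t+k}]$. The second would give zero if summed over all $s\ge t$, so it gives $\gamma^k\E[\one_Q(\bar v'_{t+k}-\bar v_{t+k})]$. The deviation earns at most $\E u_t$, and therefore
\begin{equation}\label{eq:walk}
\gamma^k\,\E X_+\le(1-\gamma)\sum_{j\ge0}\gamma^j\,\E\big[(1-\sigma'_{t+j})(v_{t+j}-v'_{t+j})_+\big].
\end{equation}
By (iii), the right side is at most $H(1-\gamma)\sum_j\gamma^j\E(1-\sigma_{t+j})+\eta$. On the left, restrict to $C_t\cap\{\bar v_{t+k}\le y_t\}$. Conditional independence, (i) and (ii) give
\[
\E X_+\ge q\,\E\big[\one_{C_t}(\bar v'_{t+k}-y_t-u'_{t+k})_+\big]\ge q\,(\Delta-\E u_{t+k}).
\]
Average over $t$ and apply \eqref{eq:account}.
\end{proof}

The lower bounds of \cite{PSTW} do not carry over directly, since a strategic buyer may be induced to buy above her value. We replace them with the following lemma.

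\begin{lemma}\label{lem:silent}
Suppose that for each $t$ the twin born at $t$ satisfies $\Pr[\bar v_{t+k}-\bar v'_{t+k}\ge\Delta]\ge q$, where $\Delta>0$. Then every posted-price algorithm has $\ell\ge q\Delta/(3+4k\Delta)-o(1)$.
\end{lemma}

\begin{proof}
Let $Q$ be the event that $\bar v_{t+k}-\bar v'_{t+k}\ge\Delta$ and that both the buyer and the twin buy in rounds $t+1,\dots,t+k-1$. Then $\Pr[Q]\ge q-2\sum_{j=1}^{k-1}\E(1-\sigma_{t+j})$. On $Q$ the two have made the same decisions before round $t+k$, so the buyer can copy the twin from then on. By \eqref{eq:split} and $u,u'\ge0$,
\[
\E u_{t+k}\ge\E[\one_Qu_{t+k}]\ge\Delta\Pr[Q]-(1-\gamma)\sum_{j\ge0}\gamma^j\,\E(1-\sigma_{t+k+j}).
\]
Averaging with \eqref{eq:account} gives $\ell\ge\Delta(q-4k\ell)-2\ell-o(1)$.
\end{proof}

In all our hard instances, the buyer's signal is the current state of a stationary Markov chain, together with her coins.

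\section{Changing Rate is Fixed, Parameters are Known}\label{sec:fixed}

We start with adversarial values, where delayed selling prices are optimal.

\begin{theorem}\label{thm:adv}
Consider the adversarial environment, and let $\rho=\eps\tau$ and $L=\ln(1/\rho)$. A posted-price algorithm guarantees loss $\rho L+O(\rho+\sqrt\eps)$. Conversely, some process forces loss $\rho L-O(\rho\ln L)$ on all mechanisms, and some process forces loss $\Omega(\sqrt\eps)$ on all posted-price algorithms.
\end{theorem}

\begin{proof}
\emph{The algorithm.} Run Algorithm~\ref{alg:tracker} with
\[
m=\lceil\max(\tau,\eps^{-1/2})\rceil,\qquad w=\lceil\rho\tau\rceil,\qquad a=b=2\eps m.
\]
Let $z(t)=z_i$ for $t$ in block $i$, and $z(t)=0$ for $t\le0$. With $D=\lceil\tau L\rceil$, the selling price is
\[
p_t=\big(z(t-D)-\eps D-19a\big)_+.
\]

Fix a round $s$ in test $i$. A selling price $p_t$ depends on the outcomes from test $i$ on only if $t-D$ lies in a block $i+j$ with $j\ge1$. If $t-D$ is the $h$-th round of that block, then $t-s\ge D+(j-1)m+h$. So the selling rounds contribute at most
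\[
\gamma^D\sum_{h\ge1}\gamma^h\sum_{j\ge1}2aj\,e^{-(j-1)}\le6a\rho\tau\le6aw
\]
to $\Gamma_s$. By \eqref{eq:tests}, Lemma~\ref{lem:audit} and $\eps\le a$, the buyer is truthful whenever $|v_s-z_i|>13a$.

Let $e_i=|v_{t_i}-z_i|$. The value moves by at most $a/2$ per block. If $e_i>14a$, the whole test is truthful and $e_{i+1}\le e_i-a/2$. Otherwise $e_{i+1}\le16a$. Hence $|v_t-z(t)|\le17a$ after the first $\lceil2/a\rceil$ blocks. After $D$ further rounds, every positive selling price is at most $v_t-2a$ and is accepted. Each selling round then earns at least $v_{t-D}-\eps D-36a$. Summing over $t$ and charging $1$ for each test round gives
\[
\ell\le\eps D+36a+w/m+o(1)\le\rho L+O(\rho+\sqrt\eps)+o(1).
\]

\emph{Lower bound for mechanisms.} Consider the following chain, with parameters $k$ and $\lambda$. At \emph{rest} the value is $1$. In each step from rest, an excursion starts with probability $\lambda$. The value then falls by $\eps$ for $k$ steps and rises by $\eps$ for $k$ steps, ending at rest. The stationary probability of rest is $1/(1+\lambda(2k-1))$. As for every process of rate $\eps$, we have $|\bar v_t-v_t|\le\rho$.

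Take $k=\lceil\tau(L-4\ln L)\rceil$ and $\lambda=1/(kL)$, so that $2\rho\le\eps k\le\rho L\le\frac12$. Let $C_t$ be the event of rest at time $t$. It has probability at least $1-2/L$. From rest, an excursion starts within $\lceil\tau\rceil$ steps with probability at least $\lambda\tau/2\ge1/(2L^2)$, and then $v_{t+k}\le1-\eps k+\rho$. So condition (i) of Lemma~\ref{lem:walk} holds with $q=1/(2L^2)$ and $y_t=1-\eps k+2\rho$.

By stationarity, $\E(1-\bar v_{t+k})\le2\eps k/L\le2\rho$. Therefore
\[
\E[\one_{C_t}(\bar v_{t+k}-y_t)]\ge(\eps k-2\rho)(1-2/L)-2\rho\ge\eps k-6\rho=:\Delta.
\]
Condition (iii) holds with $H=\rho L$ and $\eta=0$. Since $\gamma^k\ge\rho L^4/e$, the lemma gives $\Delta-\ell\le4e\ell/L+o(1)$. Hence $\ell\ge\rho(L-4\ln L-17)-o(1)$.

\emph{Lower bound for posted prices.} If $\rho>\sqrt\eps/8$, the last bound is already $\Omega(\sqrt\eps)$. Otherwise take $k=\lceil\eps^{-1/2}\rceil$ and $\lambda=1/k$. With constant probability the chain is at rest at time $t$, the buyer stays at rest for $k$ steps, and the twin leaves rest within $\lceil k/2\rceil$ steps. Then $\bar v_{t+k}-\bar v'_{t+k}\ge\eps k/2-2\rho\ge\sqrt\eps/4$. Lemma~\ref{lem:silent} gives the claim.
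\end{proof}

For stochastic values we keep the tracker and replace the delay with rebates.

\begin{theorem}\label{thm:sto}
Consider the stochastic environment, and let $\rho=\eps\sqrt\tau$ and $L=\ln(1/\rho)$. A posted-price algorithm guarantees loss $\rho L/\sqrt2+O(\rho\sqrt L\ln L)$ if $\tau\ge\eps^{-2/3}$, and loss $O(\eps^{2/3}\ln(1/\eps))$ otherwise. Conversely, a reflected random walk forces loss $\rho L/\sqrt2-O(\rho\ln L)$ on all mechanisms if $\tau\ge L$. For every $\tau$, it forces loss $\Omega(\eps^{2/3})$ on all posted-price algorithms.
\end{theorem}

\begin{proof}
\emph{The algorithm.} Let $m=\lceil\max(\tau,\eps^{-2/3})\rceil$, $r=\eps\sqrt m$ and $K=\ln(1/r)$. Since $\rho$ is small, so is $r$, and we may assume $K\ge16$. Note that $rm\ge1$. Set
\[
w=\lceil rm\rceil,\quad a=3r\sqrt K,\quad b=\frac r{\sqrt K},\quad\mu=\frac{rK}{\sqrt2}+17a,\quad\beta=\gamma^m\le\frac1e,\quad n=\lceil r^{-3}\rceil.
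\]
The number $\mu$ is the margin. To keep prices nonnegative after a rebate, we smooth $(z-\mu)_+$ to
\[
\phi(z)=b\ln\big(1+e^{(z-\mu)/b}\big).
\]

\begin{algorithm}[H]
\caption{Pricing with rebates for a strategic buyer with stochastic values}
\begin{algorithmic}
\FOR{each epoch of $n$ blocks}
\STATE Restart Algorithm~\ref{alg:tracker}, numbering the blocks $1,\dots,n$
\STATE In block $i$ use the selling price $P_i=\dfrac{\phi(z_i)-\beta\phi(z_{i+1})}{1-\beta}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The function $\phi$ is increasing and $1$-Lipschitz, and $(z-\mu)_+\le\phi(z)\le(z-\mu)_++b$. The inequality $1+ey\le(1+y)^e$ for $y\ge0$ gives $\phi(z+b)\le e\phi(z)$, so $P_i\ge0$. Since $\beta/(1-\beta)\le1$, we also have $\phi(z_i)-b\le P_i\le\min(2\phi(z_i),\phi(z_i)+a)$. If $z_i-\mu\le-bK$, then $\phi(z_i)\le be^{-K}=br$. Otherwise $\phi(z_i)\le z_i-\mu+bK+b\le z_i-\mu+a$. Altogether,
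\begin{equation}\label{eq:price}
(z_i-\mu-b)_+\le P_i\le\max(2br,\ z_i-\mu+2a)\le1.
\end{equation}

\emph{Incentives.} Fix a complete epoch and a round $s$ in test $i$, where $i\le n-3K$. We claim that
\begin{equation}\label{eq:claim}
\text{if }z_i\le v_s+14a\text{, then }\E_s\Gamma_s\le9aw.
\end{equation}
The tests of the epoch contribute at most $6aw$, by \eqref{eq:tests}. The rounds after the epoch contribute at most $\tau\beta^{n-i}\le mr^3$. For the selling rounds of the epoch we use
\begin{equation}\label{eq:parity}
(v_t-p_t)_+-(v_t-\tilde p_t)_+\le(\tilde p_t-p_t)+(p_t-v_t)_+.
\end{equation}

Consider the first term on the right. The discount weights $\gamma^{t-s}$ of the selling rounds of block $i+j$ sum to $c\beta^j$, where $c\le m$ does not depend on $j\ge0$. The prices telescope:
\[
\sum_{j=0}^{n-i}\beta^jP_{i+j}=\frac{\phi(z_i)-\beta^{n-i+1}\phi(z_{n+1})}{1-\beta}.
\]
The level $z_i$ is already fixed, so this term contributes at most $2mr^3$. Together with the rounds after the epoch, this is at most $3mr^3\le aw$.

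The second term of \eqref{eq:parity} is the buyer's option to refuse. If the selling round $s+h$ lies in block $i+j$, then $j\le h/m$, so $z_{i+j}\le v_s+14a+bh/m$. By \eqref{eq:price}, every list of outcomes satisfies
\[
(p_{s+h}-v_{s+h})_+\le2br+(v_s-v_{s+h}-d_h)_+,\qquad d_h=\frac{rK}{\sqrt2}+a-\frac{bh}m.
\]
The terms $2br$ contribute at most $2brm\le aw$. For every $\theta>0$ and real $x$, \eqref{eq:azuma} implies $\Pr[v_s-v_{s+h}>x\mid\F_s]\le2\exp(-\theta x+\theta^2\eps^2h/2)$. Integrating over $x\ge d_h$ gives
\[
\E_s(v_s-v_{s+h}-d_h)_+\le\frac2\theta\exp\big(-\theta d_h+\theta^2\eps^2h/2\big).
\]
Take $\kappa=2/\sqrt K\le\frac12$ and $\theta=\sqrt2(1-\kappa)/r$. Then
\[
\theta\Big(\frac{rK}{\sqrt2}+a\Big)\ge K-2\sqrt K+\frac3{\sqrt2}\sqrt K\ge K,\qquad\theta b\le\kappa,\qquad\frac{\theta^2\eps^2}2=\frac{(1-\kappa)^2}m.
\]
Also $\gamma\le e^{-1/m}$ and $-1+\kappa+(1-\kappa)^2\le-\kappa/2$. Therefore
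\[
\sum_{h\ge1}\gamma^h\,\E_s(v_s-v_{s+h}-d_h)_+\le\frac{2r}\theta\sum_{h\ge1}e^{-\kappa h/(2m)}\le\frac{4rm}{\theta\kappa}\le2\sqrt2\,r^2m\sqrt K\le aw.
\]
This proves \eqref{eq:claim}. Under its hypothesis, Lemma~\ref{lem:audit} shows that the buyer is truthful if $|v_s-z_i|>10a$.

\emph{Revenue.} Call the epoch \emph{calm} if $|v_{t_i+j}-v_{t_i}|\le a$ for all $i\le n$ and $0\le j\le m$. By \eqref{eq:azuma}, this fails with probability at most $2nr^{9/2}=O(r)$. Consider a calm epoch and blocks $i\le n-3K$.

We show by induction that $z_i\le v_{t_i}+13a$. This holds for $z_1=0$. If it holds for $i$, then \eqref{eq:claim} applies throughout test $i$, so the test is truthful whenever $|v_{t_i}-z_i|>11a$. If $z_i>v_{t_i}+11a$, the level falls by $a$ while the value falls by at most $a$. Otherwise $z_{i+1}\le v_{t_i}+12a\le v_{t_{i+1}}+13a$. This completes the induction.

By \eqref{eq:price}, a selling price above $2br$ is now less than $v_t-a$, so it is accepted. Each selling round of block $i$ thus earns at least $P_i-2br$, and loses at most
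\begin{equation}\label{eq:roundloss}
\mu+(v_{t_i}-z_i)+O(a).
\end{equation}

It remains to bound the lag $v_{t_i}-z_i$. While the lag exceeds $11a$, the level rises by $b$ per block. So if $i>1+1/b$, there is a last block $h\le i$ whose lag is at most $11a$, and $z_i\ge z_h-2a+(i-h)b$. Hence
\[
v_{t_i}-z_i\le13a+Y_i,\qquad Y_i=\max_{0\le j<i}\,(v_{t_i}-v_{t_{i-j}}-jb)\ge0.
\]
For $x>0$, without conditioning on calmness, \eqref{eq:azuma} gives
\[
\Pr[Y_i>x]\le\sum_{j\ge1}2e^{-(x+jb)^2/(2jr^2)}\le2e^{-xb/r^2}\sum_{j\ge1}e^{-j/(2K)}\le4Ke^{-x/(r\sqrt K)}.
\]
Thus $\E Y_i=O(r\sqrt K\ln K)$. The tests, the epochs that are not calm, and the excluded blocks at the two ends of an epoch make up an expected $O(r)$ fraction of the rounds. By \eqref{eq:roundloss},
\[
\ell\le rK/\sqrt2+O(r\sqrt K\ln K)+o(1).
\]
If $\tau\ge\eps^{-2/3}$, then $\rho\le r\le\rho+\eps$ and $\eps L=O(\rho)$. Otherwise $r=\Theta(\eps^{2/3})$. Both upper bounds follow.

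\emph{Lower bound for mechanisms.} Let $M_1$ be uniform on $[0,1]$, and let $M_t$ take independent steps $\pm\eps$ with equal probability. Put $v_t=\frac12+\operatorname{dist}(M_t,\mathbb Z)$. This process is stationary, uniform on $[\frac12,1]$, and satisfies \eqref{eq:azuma}. By Jensen's inequality, $|\bar v_t-v_t|\le(1-\gamma)\sum_j\gamma^j\eps\sqrt j\le\rho$.

Assume $\tau\ge L$, and set
\[
L'=L-3\ln L,\quad k=\lceil\tau L'/2\rceil,\quad d=\rho L'/\sqrt2,\quad C_t=\{v_t\ge\tfrac12+2d\},\quad y_t=v_t-d+\rho.
\]
Suppose that $C_t$ holds and that in the next $k$ rounds the walk makes a net $j$ steps toward the integer nearest to $M_t$, where $d/\eps\le j\le d/\eps+2\sqrt\tau$. Then $d\le j\eps\le2d$, so $v_{t+k}\le v_t-d$ and $\bar v_{t+k}\le y_t$.

There are $\Omega(\sqrt\tau)$ such $j$ with the parity of $k$, and all satisfy $j\le\sqrt\tau L'\le k/2$. By Stirling's formula, each has probability $\Omega(k^{-1/2}\exp(-j^2/(2k)-j^4/k^3))$. Here $j^2/(2k)\le L'/2+O(1)$ and $j^4/k^3\le8L'/\tau\le8$. So condition (i) of Lemma~\ref{lem:walk} holds with $q=\Omega(L^{-1/2}e^{-L'/2})$, and
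\[
\gamma^kq=\Omega(L^{-1/2}e^{-L'})=\Omega(\rho L^{5/2}).
\]

For (ii), we have $\Pr[C_t]=1-4d$ and $\E(\bar v_{t+k}-v_t)=0$. Also $|\E_t(\bar v_{t+k}-v_t)|\le\eps\sqrt k+\rho\le2\rho\sqrt L$. For small $\rho$ this gives
\[
\E[\one_{C_t}(\bar v_{t+k}-y_t)]\ge(d-\rho)(1-4d)-8d\rho\sqrt L\ge d-2\rho=:\Delta.
\]

For (iii), take $H=4\rho L$. The difference $M_{t+j}-M'_{t+j}$ is a sum of $2j$ independent steps $\pm\eps$. The exponential moment bound with parameter $1/(2\rho)$ gives
\[
\Pr[v_{t+j}-v'_{t+j}>H]\le2e^{-H/(2\rho)+j/(4\tau)}=2\rho^2\gamma^{-j/4}.
\]
Since $(1-\gamma)/(1-\gamma^{3/4})\le4/3$, we may take $\eta=3\rho^2$. The lemma now yields
\[
\Delta-\ell\le O(\ell L^{-3/2}+\rho L^{-5/2})+o(1).
\]
Hence $\ell\ge\Delta-O(\rho)-o(1)=\rho L/\sqrt2-O(\rho\ln L)-o(1)$.

\emph{Lower bound for posted prices.} If $\rho>\eps^{2/3}/4$, then $\tau>\eps^{-2/3}/16\ge L$, and the last bound is $\Omega(\eps^{2/3})$. Otherwise let $k=\lceil\eps^{-2/3}\rceil$. With constant probability $v_t\in[\frac58,\frac78]$, and both $v_{t+k}-v_t$ and $v_t-v'_{t+k}$ lie in $[\eps\sqrt k,2\eps\sqrt k]$. Then $\bar v_{t+k}-\bar v'_{t+k}\ge2\eps\sqrt k-2\rho\ge\eps^{2/3}$. Lemma~\ref{lem:silent} gives the claim.
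\end{proof}

\section{Changing Rate is Dynamic, Parameters are Known}\label{sec:dynamic}

When only the average rate is bounded, the value may jump. A truthful buyer lets the seller recover from a jump quickly. With a strategic buyer, a quick recovery would reward false claims of a fall, and so patience matters at every scale.

\begin{theorem}\label{thm:dyn}
Consider the dynamic environment, and let $\rho=\sqrt{\bar\eps\tau}$. A posted-price algorithm guarantees loss $O(\rho)$. Conversely, some process forces loss $\Omega(\rho)$ on all mechanisms.
\end{theorem}

\begin{proof}
\emph{The algorithm.} Let $a=1/\lceil1/\rho\rceil$ and $w=\lceil24\tau\rceil$. Every block of $w$ rounds is now a test.

\begin{algorithm}[H]
\caption{Pricing for a strategic buyer with a dynamic changing rate}
\begin{algorithmic}
\STATE $z_1\leftarrow0$
\FOR{each block $i=1,2,\dots$ of $w$ rounds}
\IF{$i\equiv1\pmod{1/a}$, or the level rose in block $i-1$}
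\STATE (\emph{High block.}) Run a test at price $\min(1,z_i+3a)$
\STATE Set $z_{i+1}\leftarrow z_i+a$ if $z_i+3a\le1$ and the outcome is a sale; otherwise $z_{i+1}\leftarrow z_i$
\ELSE
\STATE (\emph{Low block.}) Run a test at price $\max(0,z_i-3a)$
\STATE Set $z_{i+1}\leftarrow z_i-a$ if $z_i-3a\ge0$ and the outcome is no sale; otherwise $z_{i+1}\leftarrow z_i$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $s$ in block $i$ and $j\ge1$, two lists of outcomes give prices that differ by at most $2aj+6a\le8aj$ in block $i+j$. So $\Gamma_s\le\tau\sum_{j\ge1}8aj\,e^{-(j-1)}\le aw$. Since $\bar\eps\le a$, the buyer is truthful whenever $|v_s-p_s|>2a$.

Let $n=\lfloor T/w\rfloor$ and $V=\sum_{t<T}|v_{t+1}-v_t|$. Let $x_i$ be the value in the round drawn from block $i$, so that $\sum_i|x_{i+1}-x_i|\le V$. We bound the total loss in the drawn rounds by considering three kinds of blocks.
\begin{itemize}
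\item \emph{Blocks where the level moves.} A rise implies $x_i\ge z_i+a$, and a fall implies $x_i\le z_i-a$. In both cases $|x_i-z_{i+1}|=|x_i-z_i|-a$. So there are at most $(1+V)/a$ such blocks.
\item \emph{High blocks without a rise.} Each is the end of its own chain of high blocks, linked by rises and starting at an index $i\equiv1\pmod{1/a}$. So there are at most $an+1$ of them. In each, $x_i\le z_i+5a$.
\item \emph{Low blocks without a fall.} The drawn round loses at most $x_i-z_i+3a$. There is a high block $h$ without a rise such that $i-1/a<h<i$. In every block $j$ we have $(x_j-z_{j+1})_+\le(x_j-z_j)_+$, so $x_i-z_i\le5a+\sum_{j=h}^{i-1}|x_{j+1}-x_j|$. These rounds lose at most $8an+V/a$ in total.
\end{itemize}
A drawn round of the first two kinds loses at most $1$. Each draw is uniform and is made after its block ends, so the expected loss of a block is $w$ times that of its drawn round. Therefore
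\begin{equation}\label{eq:dyn}
T\ell\le9aT+\frac{2w}a\,\E V+O(w/a).
\end{equation}
With $\E V\le\bar\eps T$, this gives $\ell\le O(\rho)+o(1)$.

\emph{Lower bound.} Let $J=4\rho$ and $\lambda=\bar\eps/J$, so that $\lambda\tau=\rho/4$. The value starts uniformly in $\{1,1-J\}$ and switches with probability $\lambda$ in each step. Its average rate is $\bar\eps$. Since $|\bar v_t-v_t|\le J\lambda\tau\le J/4$, the forecast $\bar v_t$ takes two values at least $J/2$ apart. Let $y_t$ be the lower one, $C_t=\{v_t=1\}$ and $k=\lceil\tau\rceil$.

Given $C_t$, the value at time $t+k$ is low with probability $(1-(1-2\lambda)^k)/2\in[\rho/8,\frac12]$. So Lemma~\ref{lem:walk} applies with $q=\rho/8$, $\Delta=J/8=\rho/2$, $H=J$ and $\eta=0$. It gives $e^{-2}(\rho/8)(\rho/2-\ell)\le8\rho\ell+o(1)$, and hence $\ell\ge\Omega(\rho)-o(1)$.
\end{proof}

\section{Changing Rate and Patience are Unknown}\label{sec:unknown}

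A buyer would like to seem more volatile and more patient than she is, because both earn her a larger margin. These parameters do not move, however, so the seller can afford to react to them very slowly. We use the bandit-over-bandit scheme \cite{CSZ}, with pauses that act as delays in the sense of \cite{HLNW}.

We need the standard guarantee for Exp3 \cite[Theorem~3.1]{BC}. Suppose there are $A$ arms and $n$ trials, with rewards in $[0,1]$ that may depend on earlier draws. Then the expected sum of the rewards offered by any fixed arm exceeds the expected sum collected by Exp3 by at most $\sqrt{2nA\ln A}$.

\begin{theorem}\label{thm:unknown}
There is a posted-price algorithm whose only input is $T$ with the following property. For each of the three environments, every rate and patience, and every best response, its loss is at most the upper bound of Theorem~\ref{thm:adv}, \ref{thm:sto} or \ref{thm:dyn}, respectively, plus $o(1)$.
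\end{theorem}

\begin{proof}
Enumerate the algorithms of the three theorems over all admissible rational rates and patiences. The first $\lceil\ln T\rceil$ of them are the arms. Let $N=\lceil T^{1/2}\rceil$ and $G=\lceil T^{1/4}\rceil$, and divide time into phases of $N+G$ rounds. In each phase, draw an arm by Exp3, announce it, and run it from scratch for $N$ rounds. Its revenue divided by $N$ is the reward. Then post price $1$ for $G$ rounds and ignore the answers. The pauses, the incomplete last phase and the regret of Exp3 cost $O(T^{3/4}\ln T)=o(T)$ in total. It therefore suffices to find one arm that would do well if drawn, whatever the history.

Let the true rate be $\eps$ and the true patience $\tau$. Seen from any round of a run, the buyer's utility after the run is at most $\tau\gamma^G$. After any deviation she can secure $0$ there. So her play is $\tau\gamma^G$-optimal for the run viewed as a separate $N$-round game.

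Replacing $\gamma$ by $\gamma'=e^{-1/\tau'}$ changes the utility of any strategy by at most $\sum_j|\gamma^j-\gamma'^j|$, which tends to $0$ as $\tau'\to\tau$. Fix a rational $\eps'\ge\eps$ close to $\eps$ and a rational $\tau'\ge\tau$ close enough to $\tau$. For large $T$, her play in every run is $\eps'$-optimal for patience $\tau'$, and the algorithm for the true environment with parameters $(\eps',\tau')$ is an arm.

This arm has positive probability in every phase, and given the past the draw is independent of future signals. The adversarial and stochastic conditions continue to hold given the past. So Theorem~\ref{thm:adv} or \ref{thm:sto} bounds the expected loss that this arm would incur in each phase. In the dynamic environment, apply \eqref{eq:dyn} to each phase and add up the variations. Finally, let $T\to\infty$ and then $(\eps',\tau')\to(\eps,\tau)$.
\end{proof}

\end{document}
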